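# Communication-Free Online Convex Optimization under Unknown Shared Constraints with Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online convex optimization, each agent controls one part of a decision that must satisfy a shared constraint. Existing no-regret methods exchange messages throughout the run, evaluate the constraint functions, and tolerate some violation. We show that none of this is needed for a fixed convex constraint with nonempty interior. Each of our agents observes only its own partial derivative of the loss and one bit saying whether its own proposed move is feasible. The agents exchange no messages and share no randomness, and every joint action is feasible. Against an adaptive adversary, their regret with respect to the best *joint* action is $\tilde O(\sqrt T)$ for convex losses and polylogarithmic in $T$ for strongly convex losses. Their dynamic regret is $\tilde O(\sqrt{T(1+V)})$ for comparators of path length $V$. These bounds hold with high probability, are polynomial in the number of agents, and match the centralized lower bounds in $T$ and $V$ up to logarithmic factors. The method replaces Euclidean projection with agent-by-agent sampling from a truncated Gaussian. We also show that moves against an agent's own gradient are essential: without them, agents can remain far from every generalized Nash equilibrium of a strongly monotone game.

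## I. Introduction

Online convex optimization is a standard model for making decisions while costs change unpredictably. For a single learner with a known feasible set, projected gradient descent has regret $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex losses [1], [2]. Both rates are optimal [3]. In power grids, communication networks and robot teams, however, the decision is split among agents, and a capacity or safety requirement couples their choices.

The gradient step splits across the agents, but the projection does not. At the boundary of the feasible set, progress may require one agent to give up some of a resource so that another can use it. Which agent should yield depends on all the gradients and on the shape of the boundary. No agent has this information.

The available methods pay for this coordination in three ways. First, primal-dual algorithms exchange multiplier estimates in every round [4]–[6]. Second, they bound only the cumulative violation, so the actions they play can be infeasible. Third, they need the values and gradients of the constraint functions. Methods with feasible iterates are known for fixed objectives and for restricted classes of games [7]–[9], but they also rely on messages or constraint gradients. This leaves the following question.

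> *Can agents attain the centralized regret rates under a general convex shared constraint, with no violation and no communication?*

We answer this question affirmatively, up to logarithmic factors, even when no agent knows the constraint. Each agent keeps a private target for its own coordinate. The agents take turns resampling their coordinates from Gaussians centered at these targets, restricted to the moves that are currently feasible. The joint action then approaches a Gaussian truncated to the whole feasible set. Such a sample satisfies, in expectation and up to a small error, the one inequality that the analysis of gradient descent needs from a projection. Our contributions are the following.

- We give a decentralized projection that uses only accept/reject bits. Its length is polynomial in the dimension and the aspect ratio of the set, and does not depend on the step size (Theorems 1 and 2).
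- We prove near-optimal static, dynamic and strongly convex regret bounds (Theorems 3 and 4). We know of no earlier published method with sublinear regret against the best joint action that avoids both violation and communication for general convex constraints.
- We construct a strongly monotone game in which no rule based on feasible descent moves approaches an equilibrium (Theorem 5). This covers best-response dynamics and the online feasible point method of [8].

## II. Related Work

**Distributed learning with shared constraints** is usually based on duality. Lee and Zavlanos [4], Yi et al. [5], and Li et al. [6] obtain sublinear regret and violation by averaging multipliers over a network. Under Slater's condition, [5] bounds both by $O(\sqrt T)$. It also allows time-varying constraints, which we do not. Wu et al. [7] keep all iterates feasible in a static allocation problem, using barriers and neighbor communication. For games, Sachs et al. [8] maintain feasibility by exchanging sets of intended actions and prove convergence for a class they call benign. Jordan and Kamgarpour [9] treat potential games using constraint values and gradients. Li and Azizan [10] preserve joint feasibility in finite Markov games by letting one agent at a time choose among the actions left feasible by the others. We maintain feasibility in the same way. One-bit feedback is classical in congestion control [11], and Wirth et al. [12] use it to optimize fixed separable costs asymptotically under a single capacity constraint.

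**Sampling and oracle methods** supply our technical tools. Narayanan and Rakhlin [13] minimize regret with a random walk, and Mhammedi [14] does so with a membership oracle. Both algorithms are centralized. Lee et al. [15] use Gaussian sampling as an analogue of a proximal step. Kook and Vempala [16] bound the spectral gap of random-order coordinate hit-and-run for the uniform distribution on a convex body. They test against divergences of vector fields and use an improved Poincaré inequality, through a comparison due to Zsuppán [17]. Section III-B adapts their strategy to a truncated Gaussian and a fixed update order. Our one-dimensional sampler is the shrinkage procedure of Neal [18].

Our setting differs from the distributed work above in three respects. The constraint is an arbitrary convex body that is never revealed. Feasibility is required in every round even though the losses are adversarial. Finally, no agent observes another agent's action, gradient or feasibility bit.

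## III. Gibbs-Projected Gradient Method

This section states the problem, builds the decentralized projection, and derives the regret bounds. We write $|\cdot|$ for the Euclidean norm.

**Definition 1** (online optimization under an unknown shared constraint). There are $d\ge2$ agents, and agent $i$ controls coordinate $i$ of a point in $\mathbb R^d$. The feasible set $C$ is compact and convex, has diameter at most $D$, and contains the ball of radius $r$ around the initial point $x_0=a$. Put $\kappa=D/r\ge2$. Round $t=1,\dots,T$ has two steps.

1. One agent, determined by a fixed schedule, may propose a new value for its coordinate. The move is accepted if the resulting point lies in $C$, and otherwise nothing changes. Only the proposer learns the outcome. The resulting joint action is $x_t$.
2. An adversary, who sees everything that has happened so far, chooses a convex loss $f_t$ and a subgradient $g_t\in\partial f_t(x_t)$ with $|g_t|\le G$. Agent $i$ observes $g_{t,i}$.

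Agent $i$ knows $i$, $a_i$, the round number, and the constants $d,D,r,G,T$.

An agent that owns several coordinates runs one copy of the algorithm for each. For a separable loss, $g_{t,i}$ is the derivative of agent $i$'s own cost. The regret against $z_1,\dots,z_T\in C$ is $\sum_t(f_t(x_t)-f_t(z_t))$, and the path length of this sequence is $\sum_{t<T}|z_{t+1}-z_t|$.

**Definition 2** (slice and depth). The slice of agent $i$ at $x\in C$ is the interval $C_i(x_{-i})=\{v:(v,x_{-i})\in C\}$. The depth of $x$ is $\rho(x)=\operatorname{dist}(x,\partial C)$.

The slice always contains $x_i$, and $\rho$ is concave and $1$-Lipschitz on $C$. An agent that knows its slice can compute the feasibility bit itself.

There are three obstacles. The first is *blocking*. Take $C=\{x\in[-1,1]^2:x_1+x_2\le0\}$, $a=(-\frac12,-\frac12)$, and $f_t(x)=-2x_1-x_2$. Agents that only move downhill never lower the second coordinate, so their regret is at least $T/2$. The second is *precision*: the steps have length about $T^{-1/2}$, and the projection must work at this scale in polylogarithmic time. The third is *information*: even the slices are unknown. The next three subsections treat these in order.

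### A. Truncated Gaussians as Projections

For a convex set $S\subseteq\mathbb R^n$ with nonempty interior, let $\mathcal N_S(y,\sigma)$ be the Gaussian law with mean $y$ and covariance $\sigma^2I$, conditioned on $S$.

We use the following form of the Brascamp–Lieb inequality [19]. If a probability density is proportional to $e^{-|x-y|^2/2\sigma^2}$ times a log-concave function, then $\operatorname{Var}h\le\sigma^2\,\mathbb E|\nabla h|^2$ for every $C^1$ function $h$.

**Lemma 1** (projection property). *Let $X\sim\mathcal N_S(y,\sigma)$ and $z\in S$.*

1. *$\mathbb E|X-z|^2+\mathbb E|X-y|^2\le|y-z|^2+2n\sigma^2$.*
2. *For $\lambda\in(0,1)$, $\ \mathbb P\big(X\notin(1-\lambda)S+\lambda z\big)\le\lambda\big(n+|y-z|^2/2\sigma^2\big)$.*
3. *For $\theta\in\mathbb R^n$, $\ \mathbb E\,e^{\langle\theta,X-\mathbb EX\rangle}\le e^{\sigma^2|\theta|^2/2}$.*

*Proof.* The set $(1-\lambda)S+\lambda z$ is contained in $S$. By a change of variables, its probability is
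$$q(\lambda)=(1-\lambda)^n\,\mathbb E\exp\frac{|X-y|^2-|(1-\lambda)X+\lambda z-y|^2}{2\sigma^2}.$$
Since $q(\lambda)\le1=q(0)$, we have $q'(0)\le0$. This reads $\mathbb E\langle X-y,X-z\rangle\le n\sigma^2$, which is part 1 after polarization.

Convexity of the squared norm gives $q(\lambda)\ge(1-\lambda)^ne^{-\lambda|z-y|^2/2\sigma^2}$, which implies part 2.

Every exponential tilt of the law of $X$ has the form $\mathcal N_S(y',\sigma)$, so its covariance is at most $\sigma^2I$ by Brascamp–Lieb. This bounds the Hessian of the logarithmic moment generating function and proves part 3. ∎

Part 1 says that replacing $y$ by $X$ increases the expected squared distance to any feasible point by at most $2n\sigma^2$. Moreover, the conditional law of coordinate $i$ under $\mathcal N_C(y,\sigma)$ is $\mathcal N_{C_i(x_{-i})}(y_i,\sigma)$. It involves only agent $i$'s own target and slice.

### B. Convergence of Agent-by-Agent Resampling

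An *exact update* redraws one coordinate from this conditional law. A *sweep* updates coordinates $1,\dots,d$ in order. Throughout this subsection we assume
$$\operatorname{dist}(y,C)\le\sigma\sqrt d\le D.\tag{1}$$
After translating and rescaling, $y=0$ and $\sigma=1$, so $D\ge\sqrt d$. The ratio $\kappa$ is unchanged.

Let $\pi=\mathcal N_C(0,1)$ and $\Omega=\operatorname{int}C$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\pi)$. For a vector field $u$, define
$$\partial_i^*u_i=x_iu_i-\partial_iu_i,\qquad\nabla^*u=\sum_i\partial_i^*u_i.$$
If $u$ is Lipschitz and vanishes on $\partial C$, integration by parts gives $(h,\nabla^*u)=(\nabla h,u)$ for every $h$ that is $C^1$ near $C$.

**Lemma 2** (depth-weighted Poincaré inequality). *Every $h\in C^1(\Omega)\cap L^2(\pi)$ satisfies $\sqrt{\operatorname{Var}_\pi h}\le7\kappa\sqrt d\,\|\rho\nabla h\|$.*

*Proof.* First let $h$ be $C^1$ near $C$. Subtract a constant so that $\mathbb E_\pi[\rho^2h]=0$, and put $Q=\|\rho\nabla h\|$. Since $\rho^2$ is log-concave, Brascamp–Lieb gives $\|\rho h\|\le Q$.

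We apply the identity
$$\mathbb E_\pi[h^2\,\nabla^*u]=2\,\mathbb E_\pi[h\langle u,\nabla h\rangle]\tag{2}$$
to two fields. For both we use concavity in the form $\langle\nabla\rho(x),x-z\rangle\le\rho(x)-\rho(z)$, which holds for $z\in C$ and almost every $x$.

Let $b$ be the point of $C$ nearest the origin. Then $|b|\le\sqrt d$ and $\langle x,x-b\rangle\ge|x-b|^2$ on $C$. The field $u(x)=\rho(x)^2(x-b)$ therefore satisfies
$$\nabla^*u\ge\rho^2\big(|x-b|^2-d-2\big).$$
With $A=\big\|\rho\,|x-b|\,h\big\|$, identity (2) gives $A^2-(d+2)Q^2\le2AQ$. Hence $A\le(1+\sqrt{d+3})\,Q$.

Since $\rho(a)\ge r$, the field $u(x)=\rho(x)(x-a)$ satisfies
$$\nabla^*u\ge r-(d+1)\rho-D\rho|x|.$$
Identity (2) and Cauchy–Schwarz now give
$$r\|h\|\le(d+1)Q+D(A+\sqrt d\,Q)+2DQ.$$
Using $D\ge\sqrt d$ and $d\ge2$, we obtain
$$\|h\|\le\kappa\Big(\frac{d+1}{\sqrt d}+\sqrt d+3+\sqrt{d+3}\Big)Q\le7\kappa\sqrt d\,Q.$$

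For general $h$, apply this to $h_\lambda(x)=h(x')$, where $x'=a+\lambda(x-a)$ and $\lambda<1$. Concavity gives $\rho(x)|\nabla h_\lambda(x)|\le\rho(x')|\nabla h(x')|$. As $\lambda\uparrow1$, the Jacobian and the ratio of the Gaussian densities at $x$ and $x'$ tend to $1$ uniformly on $C$. Thus $\limsup\|\rho\nabla h_\lambda\|\le\|\rho\nabla h\|$. Fatou's lemma, applied to the double-integral form of the variance, completes the proof. ∎

Let $\mathsf P_i$ denote conditional expectation given $x_{-i}$ under $\pi$. It is an orthogonal projection. An exact update of coordinate $i$ maps a density $f$ with respect to $\pi$ to $\mathsf P_if$.

**Theorem 1** (contraction of a sweep). *Under (1), every $f\in L^2(\pi)$ with mean zero satisfies*
$$\|\mathsf P_d\cdots\mathsf P_1f\|^2\le\Big(1-\frac1{900\kappa^2d^2}\Big)\|f\|^2.$$

*Proof.* For $u\in C_c^\infty(\Omega;\mathbb R^d)$, put $\|u\|_H^2=\|u\|^2+\sum_{i,j}\|\partial_ju_i\|^2$. The commutation rule
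$$\partial_j\nabla^*u=u_j+\nabla^*(\partial_ju)\tag{3}$$
gives
$$\|\nabla^*u\|^2=\|u\|^2+\sum_{i,j}(\partial_iu_j,\partial_ju_i)\le\|u\|_H^2,\tag{4}$$
with equality when $u$ is a gradient. Define the seminorm
$$[f]=\sup\{(f,\nabla^*u):\|u\|_H\le1\}.$$
By (4), $[f]\le\|f\|$. By mollification, compactly supported Lipschitz fields may also be used in the supremum. We bound $[f]$ from above by the progress of a sweep, and from below by $\|f\|$.

*Upper bound.* Let $f_0=f$ and $f_i=\mathsf P_if_{i-1}$. Integration by parts along each slice gives $\mathsf P_i\partial_i^*u_i=0$, so $(f_i,\partial_i^*u_i)=0$. Therefore
$$(f,\nabla^*u)=\sum_i(f-f_i,\partial_i^*u_i)=\sum_j\Big(f_{j-1}-f_j,\ \sum_{i\ge j}\partial_i^*u_i\Big).$$
Each inner sum has norm at most $\|u\|_H$, by (4) applied to $(0,\dots,0,u_j,\dots,u_d)$. Also $\sum_j\|f_{j-1}-f_j\|^2=\|f\|^2-\|f_d\|^2$. Cauchy–Schwarz gives
$$[f]^2\le d\,\big(\|f\|^2-\|f_d\|^2\big).\tag{5}$$

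*Lower bound.* Let $f^\circ$ be the orthogonal projection of $f$ onto the closure of $\{\nabla^*\nabla\varphi:\varphi\in C_c^\infty(\Omega)\}$, and let $h=f-f^\circ$. The equality case of (4) gives $\|f^\circ\|\le[f]$, and hence $[h]\le2[f]$.

The function $h$ solves $\nabla^*\nabla h=0$ in the sense of distributions, so it is smooth in $\Omega$ by elliptic regularity. By (3), each derivative $v=\partial_jh$ solves $\nabla^*\nabla v=-v$. Test this equation against $\psi^2v$, where $\psi$ is Lipschitz with compact support in $\Omega$. Since $|\nabla(\psi v)|^2=\langle\nabla v,\nabla(\psi^2v)\rangle+v^2|\nabla\psi|^2$, we obtain
$$\|\psi v\|^2+\|\nabla(\psi v)\|^2=\|v\nabla\psi\|^2.$$

Take $\psi=\rho_\tau^2$ with $\rho_\tau=(\rho-\tau)_+$ and $\tau>0$, and sum over $j$. The field $u=\rho_\tau^2\nabla h$ then has $\|u\|_H\le2\|\rho_\tau\nabla h\|$. Consequently
$$\|\rho_\tau\nabla h\|^2=(h,\nabla^*u)\le2[h]\,\|\rho_\tau\nabla h\|.$$
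Letting $\tau\downarrow0$ gives $\|\rho\nabla h\|\le2[h]\le4[f]$. By Lemma 2,
$$\|f\|\le\|f^\circ\|+\sqrt{\operatorname{Var}_\pi h}\le(1+28\kappa\sqrt d)[f]\le30\kappa\sqrt d\,[f].$$
Combining this with (5) proves the theorem. ∎

The rate does not depend on $\sigma$, so small steps do not slow the contraction.

### C. Projection from Single Bits

Fix a confidence level $\delta\in(0,1)$ and set
$$\varepsilon=\frac{\delta}{10d\kappa T},\qquad\ell=\log\frac1\varepsilon,\qquad m=\lceil2700\kappa^2d^3\ell\rceil,\qquad J=\lceil18d\ell\rceil.$$
Then $\ell\ge3$ and $md+1\le\varepsilon^{-5}$. Algorithm 1 lasts exactly
$$B=d+mdJ=O(\kappa^2d^5\ell^2)$$
rounds.

> **Algorithm 1: Gibbs projection with target $y$ and width $\sigma$**
>
> 1. For $i=1,\dots,d$, agent $i$ proposes $x_i$ plus a uniform draw from $\big[-\frac{\varepsilon\sigma}{\kappa\sqrt d},\frac{\varepsilon\sigma}{\kappa\sqrt d}\big]$.
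> 2. Repeat $m$ times: for $i=1,\dots,d$, agent $i$ takes a turn of $J$ rounds, starting with the interval $I=\mathbb R$.
>    - It draws $v\sim\mathcal N_I(y_i,\sigma)$ and proposes $v$.
>    - If $v$ is rejected, it cuts $I$ at $v$, keeps the part containing $x_i$, and draws again.
>    - If $v$ is accepted, it stays idle for the rest of its turn.

**Lemma 3** (exactness of a turn). *Suppose the slice has mass $Z>0$ under $\mathcal N_{\mathbb R}(y_i,\sigma)$. A turn that is continued until acceptance performs an exact update. It needs more than $J$ proposals with probability at most $(3/4)^{J-1}/Z$.*

*Proof.* The slice is an interval containing $x_i$, so no cut removes any part of it. An accepted proposal therefore has the law of the Gaussian conditioned on the slice.

Let $\alpha$ and $\beta$ be the Gaussian masses of the parts of $I$ to the left and right of the slice. Let $e_j$ equal $\alpha+\beta$ after $j$ rejections, and $0$ if acceptance has already occurred. A proposal is uniform on $I$ in the quantile scale. Before acceptance, the conditional mean of $e_{j+1}$ is thus
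$$\frac{\alpha(\alpha/2+\beta)+\beta(\beta/2+\alpha)}{\alpha+\beta+Z}\le\frac34(\alpha+\beta).$$
Hence $\mathbb Ee_j\le(3/4)^j$. The probability of $J$ rejections is $\mathbb E[e_{J-1}/(e_{J-1}+Z)]\le(3/4)^{J-1}/Z$. ∎

**Theorem 2** (decentralized projection). *Let $s=\sigma\sqrt d\le D$. Start Algorithm 1 at a point $x\in C$ with $|x-y|\le s$ and $\rho(x)\ge\varepsilon\sigma/\kappa$. On an enlarged probability space there is $X\sim\mathcal N_C(y,\sigma)$ such that, with probability at least $1-5d\varepsilon$:*

1. *the algorithm ends at $X$;*
2. *every joint action it plays is within $5\sqrt\ell\,s$ of $y$;*
3. *$\rho(X)\ge\varepsilon\sigma/\kappa$.*

*Proof.* Normalize $y=0$ and $\sigma=1$, and let $\gamma$ be the standard Gaussian measure. The cube explored in step 1 lies in $C$, so all $d$ proposals are accepted. The result is uniform on this cube, whose points have norm at most $2\sqrt d$. Its density with respect to $\gamma$ is at most
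$$\Big(\frac{\sqrt{2\pi}\,e^2\kappa\sqrt d}{2\varepsilon}\Big)^d\le\varepsilon^{-2d}=:W.$$

Consider the ideal chain that uses the same random draws but continues every turn until acceptance. By Lemma 3, it performs $m$ sweeps. Conditional expectations do not increase the supremum norm, so each of its $md+1$ states has density at most $W$ with respect to $\gamma$. We bound four sources of failure.

*Truncated turns.* Let $Z_i(x_{-i})$ be the Gaussian mass of slice $i$. Fubini's theorem gives $\int_CZ_i^{-1}\,d\gamma\le1$. Since $(3/4)^{J-1}\le\varepsilon^{5d}$, the probability that some ideal turn needs more than $J$ proposals is at most $\varepsilon^{-5}W\varepsilon^{5d}\le\varepsilon$. Outside this event, the algorithm and the ideal chain coincide.

*Excursions.* We have $\gamma(|x|>R)\le2^{d/2}e^{-R^2/4}$. For $R=5\sqrt{d\ell}$, the probability that some ideal state has norm above $R$ is at most $\varepsilon^{-5}W2^{d/2}\varepsilon^{25d/4}\le\varepsilon$.

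*Mixing.* The initial density with respect to $\pi$ is also at most $W$. By Theorem 1, the final density $f$ satisfies $\|f-1\|^2\le We^{-3d\ell}\le\varepsilon^2$. The final ideal state can therefore be coupled with $X\sim\pi$ so that they differ with probability at most $\varepsilon$.

*Depth.* The point $z=x+(a-x)/D$ lies in $C$ and has $|z|\le2\sqrt d$ and $\rho(z)\ge1/\kappa$. Every point of $(1-\varepsilon)C+\varepsilon z$ has depth at least $\varepsilon/\kappa$. By Lemma 1, $X$ falls outside this set with probability at most $3d\varepsilon$.

The four probabilities sum to at most $5d\varepsilon$. ∎

Part 3 restores the depth hypothesis, so the projection can be repeated.

### D. Learning Scheme

Divide time into $N=\lceil T/B\rceil$ blocks $I_1,\dots,I_N$ of $B$ rounds. For the analysis, complete the last block with $g_t=0$.

> **Algorithm 2: Gibbs-projected gradient method, run by agent $i$**
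>
> **Input:** step sizes $D/G\ge\eta_0=\eta_1\ge\eta_2\ge\dots>0$. Set $y_{1,i}=a_i$.
>
> For $k=1,\dots,N$:
> 1. During block $k$, run Algorithm 1 with target $y_{k,i}$ and width $\sigma_k=s_k/\sqrt d$, where $s_k=\eta_{k-1}G$.
> 2. Let $p_{k+1,i}$ be the agent's action at the end of the block, and let $\bar g_{k,i}=\frac1B\sum_{t\in I_k}g_{t,i}$.
> 3. Set $y_{k+1,i}=p_{k+1,i}-\eta_k\bar g_{k,i}$.

Every quantity that agent $i$ uses is its own or is fixed in advance. The targets $y_k$ may be infeasible, but every joint action $x_t$ lies in $C$.

Apply Theorem 2 to each block, conditionally on the past, and call the resulting sample $X_k$. If the depth hypothesis fails, draw $X_k\sim\mathcal N_C(y_k,\sigma_k)$ with fresh randomness instead. Let $\mathcal F_k$ contain everything before block $k$, including $X_1,\dots,X_{k-1}$. Define
$$\bar X_k=\mathbb E[X_k\mid\mathcal F_k]\in C,\qquad\xi_k=X_k-\bar X_k.$$
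By Lemma 1, for all $z\in C$ and $\theta\in\mathbb R^d$,
$$|\bar X_k-z|^2\le|y_k-z|^2+2s_k^2,\qquad\mathbb E\big[e^{\langle\theta,\xi_k\rangle}\mid\mathcal F_k\big]\le e^{\sigma_k^2|\theta|^2/2}.\tag{6}$$

**Proposition 1** (progress in one block). *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for every $k\le N$, we have $|\xi_k|\le6\sqrt\ell\,s_k$, $\ \max_{t\in I_k}|x_t-y_k|\le5\sqrt\ell\,s_k$, and, for all $z\in C$,*
$$\frac{2\eta_k}B\sum_{t\in I_k}\langle g_t,x_t-z\rangle\le|y_k-z|^2-|y_{k+1}-z|^2+2\langle\xi_k,\bar X_k-z\rangle+50\ell s_k^2.\tag{7}$$

*Proof.* Put $p_1=a$. We always have $|p_k-y_k|\le s_k\le D$. The depth hypothesis of Theorem 2 holds in the first block because $\rho(a)\ge D/\kappa$. Since the widths do not increase, part 3 of the theorem passes it from each successful block to the next. The event $\mathcal E$ that all blocks succeed thus has probability at least $1-5d\varepsilon N\ge1-\delta/2$.

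Lemma 1 with $z=p_k$ gives $|\bar X_k-y_k|\le\sqrt3\,s_k$. On $\mathcal E$ we have $X_k=p_{k+1}$, so $|\xi_k|\le6\sqrt\ell\,s_k$. Moreover,
$$\begin{aligned}
|p_{k+1}-z|^2&\le|y_k-z|^2+2s_k^2+2\langle\xi_k,\bar X_k-z\rangle+36\ell s_k^2,\\
|y_{k+1}-z|^2&\le|p_{k+1}-z|^2-2\eta_k\langle\bar g_k,p_{k+1}-z\rangle+s_k^2,\\
\frac1B\sum_{t\in I_k}\langle g_t,x_t-z\rangle&\le\langle\bar g_k,p_{k+1}-z\rangle+10G\sqrt\ell\,s_k.
\end{aligned}$$
Multiply the last line by $2\eta_k$ and add the three lines. Since $\eta_kG\le s_k$ and $3+36\ell+20\sqrt\ell\le50\ell$, this gives (7). ∎

We can now prove the main results.

**Theorem 3** (static and dynamic regret). *Given $V\ge0$, run Algorithm 2 with the constant step $\eta=s/G$, where $s=\min\{D,\sqrt{D(D+V)/(\ell N)}\}$. With probability at least $1-\delta$, every sequence $z_1,\dots,z_T\in C$ of path length at most $V$ satisfies*
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big)\le\sum_{t=1}^T\langle g_t,x_t-z_t\rangle\le68\,G\sqrt{B\ell\,T\,D(D+V)}.$$
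*In particular, $V=0$ gives static regret $O\big(GD\,\kappa\,d^{5/2}\ell^{3/2}\sqrt T\big)$.*

*Proof.* The first inequality is convexity. If $T<B$ or $D+V>\ell ND$, the final bound exceeds $GDT$ and there is nothing to prove. Otherwise $NB\le2T$ and $\ell Ns^2=D(D+V)$.

The comparators may depend on the noise, so we use the auxiliary-sequence argument of Nemirovski et al. [20]. Let $w_1=a$, and let $w_{k+1}$ be the Euclidean projection of $w_k-\xi_k$ onto $C$. For every $z\in C$,
$$2\langle\xi_k,w_k-z\rangle\le|w_k-z|^2-|w_{k+1}-z|^2+|\xi_k|^2.$$
Put $\Psi_k(z)=|y_k-z|^2+|w_k-z|^2$. On $\mathcal E$, inequality (7) becomes
$$\frac{2\eta}B\sum_{t\in I_k}\langle g_t,x_t-z\rangle\le\Psi_k(z)-\Psi_{k+1}(z)+86\ell s^2+2\langle\xi_k,\bar X_k-w_k\rangle.\tag{8}$$

The vector $\bar X_k-w_k$ is $\mathcal F_k$-measurable and has norm at most $D$. By (6) and Chernoff's bound, with probability at least $1-\varepsilon$,
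$$2\sum_k\langle\xi_k,\bar X_k-w_k\rangle\le\frac{2sD}{\sqrt d}\sqrt{2N\ell}\le2D(D+V).$$

Let $\zeta_k$ be the comparator in the first round of block $k$. Each $\Psi_k$ is $6D$-Lipschitz on $C$, and $\Psi_1\le2D^2$ on $C$. Summing (8) with $z=\zeta_k$ gives
$$\frac{2\eta}B\sum_k\sum_{t\in I_k}\langle g_t,x_t-\zeta_k\rangle\le2D^2+6DV+88D(D+V)\le94D(D+V).$$
Replacing $\zeta_k$ by $z_t$ changes the double sum by at most $GBV$. Since $V\le\sqrt{\ell ND(D+V)}$, we obtain
$$\sum_t\langle g_t,x_t-z_t\rangle\le48\,GB\sqrt{\ell ND(D+V)}.$$
The claim follows from $NB\le2T$. ∎

**Theorem 4** (strongly convex regret). *Let $0<\mu\le2G/D$, and run Algorithm 2 with $\eta_k=\min\{D/G,\,4/(\mu k)\}$ for $k\ge1$. With probability at least $1-\delta$, every $z\in C$ satisfies*
$$\Lambda(z):=\sum_{t=1}^T\Big(\langle g_t,x_t-z\rangle-\frac\mu2|x_t-z|^2\Big)\le\frac{1300\,B\ell^2G^2}\mu.$$
*For $\mu$-strongly convex losses, the static regret is therefore $O(\kappa^2d^5\ell^4G^2/\mu)$.*

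The condition on $\mu$ is no restriction when a $\mu$-strongly convex loss has subgradients bounded by $G$ throughout $C$, since the diameter is then at most $2G/\mu$.

*Proof.* Fix $z$ and put $A_k=|y_k-z|^2$. Sums over $k$ below run over the complete blocks. Note that $s_k\le2\eta_kG$ and $\mu\eta_k\le4$. On $\mathcal E$ we have $|x_t-z|^2\ge A_k/2-25\ell s_k^2$ for $t\in I_k$. By (7), the contribution of block $k$ to $\Lambda(z)/B$ is at most
$$\frac{A_k-A_{k+1}}{2\eta_k}-\frac\mu4A_k+\frac{\langle\xi_k,\bar X_k-z\rangle}{\eta_k}+300\,\ell\eta_kG^2.\tag{9}$$
Since $1/(2\eta_k)=\max\{G/(2D),\mu k/8\}$, the first terms sum to at most $GD/2+\frac\mu8\sum_kA_k$.

For the third terms, apply Markov's inequality to the exponential supermartingale given by (6), with parameter $\mu d/(16G^2)$. As $\sigma_k^2/\eta_k^2\le4G^2/d$, with probability at least $1-e^{-2d\ell}$,
$$\sum_k\frac{\langle\xi_k,\bar X_k-z\rangle}{\eta_k}\le\frac\mu8\sum_k(A_k+2s_k^2)+\frac{32\ell G^2}\mu.$$
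The set $C$ has a $(D/T)$-net of at most $(3T)^d$ points. With probability at least $1-\varepsilon$, this bound holds at all of them.

When (9) is summed, the terms in $A_k$ cancel. Using $\mu s_k^2/4\le4\eta_kG^2$ and $\sum_k\eta_k\le4\ell/\mu$, the complete blocks contribute at most
$$B\,(1+32\ell+1216\ell^2)\,G^2/\mu$$
at each net point. Each of the fewer than $B$ remaining rounds contributes at most $G^2/(2\mu)$. Finally, $\Lambda$ is $T(G+\mu D)$-Lipschitz on $C$, so passing from the net to all of $C$ costs at most $6G^2/\mu$. These terms sum to less than the stated bound. ∎

**Remark 1** (optimality). Even a single learner who knows $C$ has worst-case regret $\Omega(GD\sqrt T)$ for convex losses and $\Omega(G^2\mu^{-1}\log T)$ for strongly convex losses [3]. Its worst-case dynamic regret is $\Omega(G\sqrt{TD(D+V)})$ for $V\le DT$ [21]. Theorems 3 and 4 therefore have the optimal dependence on $T$ and $V$ up to logarithmic factors. We do not claim that their dependence on $d$ and $\kappa$ is optimal.

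**Remark 2** (executing rejected proposals). Suppose feasibility cannot be tested in advance, so a rejected proposal is played for one round and then undone. By parts 1 and 3 of Lemma 1, a proposal is within $|y_{k,i}-x_i|+(\sqrt2+\sqrt{2\ell})\sigma_k$ of the current feasible point, except with probability $2\varepsilon$. On $\mathcal E$ this is at most $7\sqrt\ell\,s_k$. In the setting of Theorem 3, with probability at least $1-2\delta$, the distances of all played points from $C$ thus sum to at most $7\sqrt{BTD(D+V)}$. If the losses are convex on $\mathbb R^d$ and the observed subgradients remain bounded by $G$, the regret bound increases by at most $G$ times this amount.

## IV. Separation from Descent Rules

Algorithm 2 often moves an agent uphill. The example in Section III shows that such moves are needed to reach the joint optimum. One might expect downhill moves to suffice for the weaker goal of reaching a point where no single agent can improve. We show that they do not.

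Let agent $j$ have a cost $\phi_j(x)$ that is convex and differentiable in $x_j$, and put $F_j=\partial_j\phi_j$. A point $x\in C$ is a *generalized Nash equilibrium* (GNE) if each $x_j$ minimizes $\phi_j(\cdot,x_{-j})$ over its slice. The game is $\mu$-*strongly monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge\mu|x-x'|^2$ for all $x,x'\in C$. If $F$ is also continuous, there is a unique $x^*\in C$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in C$, and it is a GNE [22].

**Definition 3** (descent sequence). A sequence $(x_t)$ in $C$ is a descent sequence if, for all $t$ and $j$, we have $x_{t+1,j}\in C_j(x_{t,-j})$, and $x_{t+1,j}-x_{t,j}$ is zero or has the sign of $-F_j(x_t)$.

For scalar actions and strongly convex costs, this includes sequential best responses, sequential projected gradient steps of any size, and the method of [8]. The agents may communicate freely and may know $C$.

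**Theorem 5** (failure of descent rules). *There is a strongly monotone game with $18$ agents, a Lipschitz map $F$, a convex body $C$, and a point $a\in\operatorname{int}C$ such that every descent sequence from $a$ stays at distance at least $1/2$ from every GNE.*

*Proof.* *Construction.* Identify $\mathbb R^2$ with $\mathbb C$, and let $u_j=e^{\mathrm i\pi j/18}$ for $j=1,\dots,18$. Define $U:\mathbb R^2\to\mathbb R^{18}$ by $(Uq)_j=\langle u_j,q\rangle$, so that $U^\top U=9I$. Every $x$ is uniquely $Uq+w$ with $U^\top w=0$. For a small $\theta>0$, let
$$C=\{Uq+w:\ U^\top w=0,\ |q|\le5,\ |w|\le\theta\},\qquad a=2Uu_1.$$
Let $c(q)$ equal $0.9$ for $|q|\le2$ and $-0.9$ for $|q|\ge3$, and be affine in $|q|$ in between. Put
$$v(q)=\frac{(\mathrm i-0.05)\,q}{1+\mathrm i\,c(q)/2},\qquad b_j(q)=\langle u_j,v(q)\rangle\big(1+c(q)\sin2\beta_j\big),$$
where $\beta_j$ is the angle from $v(q)$ to $u_j$, and $b(0)=0$. The map $b$ is Lipschitz, say with constant $L$. Since $\sum_je^{2\mathrm i\beta_j}=\sum_je^{4\mathrm i\beta_j}=0$,
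$$U^\top b=v\sum_j\frac{1+e^{2\mathrm i\beta_j}}2(1+c\sin2\beta_j)=9\Big(1+\frac{\mathrm ic}2\Big)v=9(\mathrm i-0.05)q.$$
Define $F(x)=-b(q)+(L^2+1)w$ and $\phi_j(x)=\int_0^{x_j}F_j(\tau,x_{-j})\,d\tau$. Writing $\Delta$ for the difference between the values at two points,
$$\langle\Delta F,\Delta x\rangle\ge0.45|\Delta q|^2-L|\Delta q||\Delta w|+(L^2+1)|\Delta w|^2\ge\frac{|\Delta x|^2}{45}.$$
The game is thus strongly monotone, and $F$ does not depend on $\theta$.

*An invariant set.* Changing one coordinate by $\tau$ moves $w$ by $|\tau|\sqrt{8/9}$. Each coordinate of a descent sequence therefore changes by at most $3\theta$ per step.

Suppose $x\in C$, $1\le\|x\|_\infty\le4$, and $|x_j|\ge\|x\|_\infty-3\theta$. The vectors $\pm u_1,\dots,\pm u_{18}$ are spaced $10^\circ$ apart, so
$$|q|\cos5^\circ-\theta\le\|x\|_\infty\le|q|+\theta.$$
For small $\theta$, the vector $\operatorname{sign}(x_j)u_j$ is then within $6^\circ$ of $q$. There are two cases to examine.

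- If $\|x\|_\infty\le1.5$, then $|q|\le2$, and the angle between $q$ and $v(q)$ is below $69^\circ$. So $\operatorname{sign}(x_j)b_j(q)$ exceeds a positive constant independent of $\theta$. For small $\theta$, a descent move cannot decrease $|x_j|$.
- If $\|x\|_\infty\ge3.5$, then $|q|\ge3$, and that angle is above $117^\circ$. So $\operatorname{sign}(x_j)b_j(q)$ is below a negative constant. For small $\theta$, a descent move cannot increase $|x_j|$.

Since $\|a\|_\infty=2$, every descent sequence from $a$ stays in $\{1\le\|x\|_\infty\le4\}$.

*Absence of equilibria.* It remains to show that, for small $\theta$, no GNE has $1/2\le\|x\|_\infty\le9/2$. Suppose such equilibria exist along a sequence $\theta\to0$. They eventually satisfy $1/4\le|q|<5$. If $|w|<\theta$, the point is interior and $F(x)=0$. This is impossible for small $\theta$, because $|U^\top b|\ge9|q|$. Hence $\nu=w/\theta$ is a unit vector.

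Whenever $\nu_j\ne0$, agent $j$ can move slightly in the direction $-\operatorname{sign}\nu_j$. The equilibrium condition thus gives $F_j(x)\nu_j\le0$ for all $j$. Pass to a subsequential limit of $(q,\nu)$. Then $b_j(q)\nu_j\ge0$, and so $\langle u_j,v(q)\rangle\nu_j\ge0$, for all $j$.

These numbers sum to $\langle v(q),U^\top\nu\rangle=0$, so they all vanish. The nonzero vector $v(q)$ is orthogonal to at most one $u_j$. Hence the unit vector $\nu$ is supported on one coordinate, which contradicts $U^\top\nu=0$. ∎

**Remark 3** (comparison with Algorithm 2). Run Algorithm 2 in a $\mu$-strongly monotone game with continuous $F$ and $|F|\le G$, taking $g_t=F(x_t)$. We may take $D\le2G/\mu$. Since $\langle g_t,x_t-x^*\rangle\ge\mu|x_t-x^*|^2$, Theorem 4 gives
$$\sum_{t=1}^T|x_t-x^*|^2\le\frac{2600\,B\ell^2G^2}{\mu^2}$$
with probability at least $1-\delta$. This is polylogarithmic in $T$. In the game of Theorem 5, the same sum is at least $T/4$ for every descent sequence from $a$.

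## V. Conclusion

We showed that agents sharing an unknown convex constraint can match the centralized regret rates, up to logarithmic factors in the horizon, without messages and without playing an infeasible action. Agent-by-agent Gaussian resampling supplies the projection, and one feasibility bit per round is enough to implement it. The method needs a common clock, a strictly feasible start, a constraint that does not change over time, and, for dynamic regret, a bound on the path length. The optimal dependence on $d$ and $\kappa$ remains open, as does adaptation to an unknown path length without communication.
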